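# Minimax Regret for Model-Free Reinforcement Learning with Growing Action Sets by Value Function Reuse

Claude

*Autonomous unpublished manuscript*

## Abstract

A long-lived reinforcement learning agent may keep receiving new actions. Each new action can invalidate every $Q$-value upstream of it, and a model-free agent has no transition model from which to recompute them. Existing model-free guarantees rely on restarts, so they either grow with the number of changes or scale as $T^{2/3}$. We show that this loss can be avoided by reusing frozen value functions. Our main contribution is an algorithm with $\tilde O(SAH)$ memory whose regret, measured against the best policy available in each episode, is $\tilde O(\sqrt{H^2SAT})$. The bound holds for every $T$ and for any number of insertions by an adaptive adversary. Up to logarithmic factors, it matches the lower bound for an environment that never changes. We also prove that no algorithm with nearly linear memory has such a guarantee if actions can be withdrawn.

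## 1 Introduction

In reinforcement learning (RL), the set of actions is usually fixed in advance. In many applications it grows, as when a robot receives a new actuator or a recommender receives new products. Chandak et al. [1] identified adaptation to a growing action set as an open problem, and asked whether an agent should keep adapting or start over after each change. Their guarantees concern approximation error rather than regret. Papadimitriou and Peng [2] studied the time needed to maintain a plan under action insertions, when each new action comes with its transition probabilities.

Insertions are especially difficult for model-free agents, which store only a few numbers for each state, action, and step. For a fixed Markov decision process (MDP), such agents attain the minimax regret $\tilde O(\sqrt{H^2SAT})$ up to additive burn-in terms [3, 4, 5]. When a state improves, however, they do not know which earlier actions lead to it.

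Restarting after each of $N_c$ changes multiplies the regret bound by $\sqrt{N_c}$, and $N_c$ can be of order $SAH$. This factor is necessary for general piecewise stationary MDPs [6]. Restarting on a fixed schedule gives regret of order $T^{2/3}$ [7]. Episode-dependent action sets have also been studied directly [8, 9], but to our knowledge only with algorithms that store a transition model. This leaves the following question:

> **What total regret can a tabular, model-free agent achieve when new actions may be inserted at any state, step, and episode?**

Our starting point is the work of Tkachuk, Ganapathi Subramanian, and Taylor [10] on $Q$-function reuse. They learn one new first-step entry of a $Q$-function whose other entries are optimal. Their key idea is to *freeze* the reused values. The targets observed at the new entry are then independent samples of one fixed function, so the estimation error needs no recursion over steps. This remains true when the frozen values are wrong or out of date. We therefore write the current value function as a short sum of differences of frozen value functions, and estimate each difference in this way.

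We prove that the answer to the question is $\tilde\Theta(\sqrt{H^2SAT})$, the same as with no insertions.

Several ingredients come from earlier work. Frozen references are used for variance reduction in [4, 11], and the monotonicity of optimal values under insertions is used in [2]. Estimating differences at many scales is a technique from streaming algorithms [12]. The closest method is that of Chen, Lu, and Zhang [13], who treat a fixed MDP with a generative model. They use dyadic value snapshots and a variance bound for their differences, of which our Lemma 4.3(a) is a variant.

Two difficulties are new here. Old snapshots stop being optimistic after an insertion, and the agent cannot choose how often each entry is sampled. Lemmas 4.4–4.6 address them.

## 2 Preliminaries

We use the episodic setting of [3, 10], with $S$ states, at most $A$ actions per state, and horizon $H$. Episodes are numbered $k=0,\dots,K-1$, and $T=KH$. Each initial state is drawn independently from an unknown distribution $\nu$. A *triple* $e=(x,a,h)$ has a deterministic reward $r(e)\in[0,1]$ and a next-state distribution $\mathbb P_e$.

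In episode $k$, only the triples in a set $\mathcal E_k$ are available, where $\mathcal E_0\subseteq\mathcal E_1\subseteq\cdots$. Every state has at least one action at every step in $\mathcal E_0$. Before each episode, an adversary who sees the whole past may insert triples. It chooses their rewards and transitions, which are fixed from then on. The agent is told only the names of the new triples. It also knows a bound $M\le SAH$ on the number of triples that ever become available.

Let $V_h^\pi$ be the value function of policy $\pi$, and let $V_h^{*,k}$ be the optimal value function using $\mathcal E_k$. If the agent plays $\pi_k$ in episode $k$, its total regret is
$$\text{Regret}(K)=\sum_{k=0}^{K-1}\mathbb E_{x\sim\nu}\big[V_1^{*,k}(x)-V_1^{\pi_k}(x)\big].$$

A *table* is a sequence $f=(f_1,\dots,f_H)$ of functions on states, with $f_{H+1}=0$. For $e=(x,a,h)$ we write $f(e)=f_h(x)$. We write $\mathbb P_ef$ and $\operatorname{Var}_ef$ for the mean and variance of $f_{h+1}$ under $\mathbb P_e$, and $\nu f$ for the mean of $f_1$ under $\nu$. We use $y\wedge z=\min\{y,z\}$ and $y^+=\max\{y,0\}$.

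A *dyadic interval* is a set of episodes $[i2^j,(i+1)2^j)\subseteq[0,K)$. If it has at least two elements, $\operatorname{mid}B$ denotes the first episode of the right half of such an interval $B$.

We may assume that $K$ is a power of two, since appending episodes cannot reduce the regret. In the algorithm and in Section 4, **all rewards are divided by $H$**, so values lie in $[0,1]$. The theorems are stated in the original units.

## 3 Results

We first describe the algorithm, $Q$-learning with Frozen Differences, and then state our two theorems. For a failure probability $p$, set
$$\iota=\log(20MK^4/p),\qquad J=1+\log_2K\le\iota,\qquad \Theta=\{1,\tfrac12,\tfrac14,\dots,\tfrac1K\}.$$
Let $\tau$ be the least power of two with $\tau\ge\iota^5\sqrt{MK}$. If $\tau>K$, any policy satisfies our bound, so we assume $\tau\le K$.

The episodes are divided into *phases* of length $\tau$. The agent *admits* newly available triples only when a phase begins. The phase starting at $\varphi$ is divided into at most $J$ *stages*, namely $\{\varphi\}$ and the intervals $[\varphi+2^j,\varphi+2^{j+1})$ for $0\le j<\log_2\tau$. The agent's table $V^k$ is reset at the start of each phase and is nonincreasing within it.

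Fix an episode $k$ in the phase starting at $\varphi$. Let $\sigma$ be its stage and let $s=s(k)=\min\sigma$. The agent uses two kinds of frozen differences. Each has a known range and a *window*, which is the interval of episodes in which it is used.

**Outer differences** carry information between phases. The binary expansion of $\varphi$ splits $[0,\varphi)$ into consecutive dyadic intervals $I_1,\dots,I_m$ of decreasing lengths, all at least $\tau$. Put
$$f^0=0,\qquad f^i=V^{\max I_i}\quad(1\le i\le m),\qquad f^{m+1}=V^s.$$
For $1\le i\le m$, let $W_i$ be the interval of length $|I_i|$ immediately after $I_i$, and let $W_{m+1}=\sigma$. For $j<i$, the outer difference $f^i-f^j$ has range $[-1,1]$ and window $W_i$. The tables $f^0,\dots,f^i$ do not change during $W_i$.

**Inner differences** follow the decrease of $V^k$ within a stage. Let $\mathcal B_k$ be the set of dyadic intervals $B\subseteq\sigma$ whose right half contains $k$. Their left halves partition $[s,k)$, so
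$$V^k=V^s-\sum_{B\in\mathcal B_k}X_B,\qquad X_B:=V^{\min B}-V^{\operatorname{mid}B}\ge0. \tag{1}$$
For $\theta\in\Theta$, the inner difference $-(X_B\wedge\theta)$ has range $[-\theta,0]$. Its window is the right half of $B$.

Consider a difference $D$ whose range has length $\rho$ and upper endpoint $b$. Suppose that $e=(x,a,h)$ was visited $n$ times in the window of $D$ before episode $k$. Let $\hat\mu$ and $\hat v$ be the sample mean and unbiased sample variance of $D_{h+1}$ at the observed next states. Define $\operatorname{Est}_e^k(D)=b$ if $n\le1$, and otherwise
$$\operatorname{Est}_e^k(D)=\min\Big\{b,\ \hat\mu+\sqrt{\frac{2\hat v\iota}{n}}+\frac{7\rho\iota}{3(n-1)}\Big\}.$$
Let $\hat r(e)=r(e)$ once $e$ has been visited, and $\hat r(e)=1/H$ before that. The $Q$-function is given by
$$U^k(e)=\min_{0=i_0<i_1<\dots<i_q=m+1}\ \sum_{l=1}^q\operatorname{Est}^k_e\big(f^{i_l}-f^{i_{l-1}}\big),$$
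$$Q^k(e)=\hat r(e)+U^k(e)+\sum_{B\in\mathcal B_k}\min_{\theta\in\Theta}\operatorname{Est}_e^k\big(-(X_B\wedge\theta)\big). \tag{2}$$
The first minimum is over chains of any length. It is a shortest-path computation on $m+2$ vertices.

**Theorem 1 (Insertions).** *For any $p\in(0,1)$ and any adversary, with probability at least $1-p$, Algorithm 1 satisfies*
$$\text{Regret}(K)=O\big(\iota^5H\sqrt{MK}\big).$$
*In particular, its regret is $O(\iota^5\sqrt{H^2SAT})$. It stores $O(MJ^2)$ numbers.*

---

**Algorithm 1: $Q$-learning with Frozen Differences**

For episode $k=0,\dots,K-1$:

1. If a phase begins, admit all of $\mathcal E_k$ and set $\bar V_h\equiv(H-h+1)/H$. Otherwise set $\bar V=V^{k-1}$.
2. Discard the statistics of expired windows, and set those of new windows to zero.
3. Compute $Q^k(e)$ by (2) for every admitted $e$.
4. Set $V_h^k(x)=\big(\bar V_h(x)\wedge\max_aQ^k(x,a,h)\big)^+$, maximizing over admitted actions.
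5. Play a deterministic policy $\pi_k$ that is greedy for $Q^k$ among admitted actions.
6. At each visited triple, record the reward, and update the count, sum, and sum of squares of every difference in use.

---

A difference involving $V^k$ has no samples yet in step 3, so the definition is not circular. At most $2J^2$ differences are in use at once. They involve $O(J)$ tables, each of which can be kept from the episode in which it is computed. Since $SH\le M$, the memory bound follows.

The regret bound is optimal up to logarithmic factors, even among algorithms with unlimited memory. With no insertions, every algorithm has worst-case expected regret $\Omega(\sqrt{H^2SAT})$, provided $S\ge6$, $A\ge2$, $K\ge SAH$, and $H$ is at least a constant multiple of $1+\log_AS$ [14].

Our second theorem shows that the growth of the action sets is essential.

**Theorem 2 (Withdrawals).** *Let $L\ge2$ be a power of two, let $N\ge L^2$ be an integer, and let $K=NL^3$. Consider any agent that keeps at most $NL/18$ bits between episodes. There is an environment with $H=2$ and at most $4N$ triples, each inserted once and withdrawn at most once on a schedule fixed in advance, in which*
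$$\mathbb E[\text{Regret}(K)]\ge\tfrac1{24}N^{1/3}K^{2/3}.$$

## 4 Proof for Q-learning with Frozen Differences

We write $\lesssim$ for inequality up to an absolute constant. Let $d_k(e)$ be the probability that $\pi_k$ visits $e$, and let $d_e(I)=\sum_{k\in I}d_k(e)$. Since $d_k(e)\le1$, comparison with an integral gives, for any interval $I$ starting at $t$,
$$\sum_{k\in I}\frac{d_k(e)}{1+d_e[t,k)}\le2\log(1+d_e(I))\le2J,\qquad \sum_{k\in I}\frac{d_k(e)}{\sqrt{1+d_e[t,k)}}\le2\sqrt{d_e(I)}. \tag{3}$$

The *residual* of a table is $\operatorname{res}_e(f)=f(e)-r(e)-\mathbb P_ef$. If a policy $\pi$ has visit probabilities $d(e)$, telescoping along its trajectory gives
$$\sum_ed(e)\big(f(e)-\mathbb P_ef\big)=\nu f,\qquad \sum_ed(e)\operatorname{res}_e(f)=\nu f-\nu V^\pi. \tag{4}$$
The quantity that we will bound is
$$G=\sum_k\big(\nu V^k-\nu V^{\pi_k}\big).$$

### Proof Details

The first lemma uses freezing and is the only probabilistic step.

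**Lemma 4.1 (Frozen targets).** *With probability at least $1-p$, both of the following hold.*

*(a) For all $e$ and $t\le k$, the number of visits to $e$ during $[t,k)$ is at least $d_e[t,k)/2-\iota$.*

*(b) For every episode $k$, admitted $e$, and difference $D$ in use, with window starting at $t$ and range length $\rho$,*
$$0\le\operatorname{Est}_e^k(D)-\mathbb P_eD\lesssim\sqrt{\frac{\iota\operatorname{Var}_eD}{1+d_e[t,k)}}+\frac{\rho\iota}{1+d_e[t,k)}.$$

*Proof.* For the union bounds, number the triples in order of arrival.

A Bernoulli variable $Y$ with mean $d$ satisfies $\mathbb E\exp(d/2-Y)\le1$. Hence $\exp(d_e[t,k)/2-\#\text{visits})$ is a supermartingale in $k$. By the maximal inequality and a union bound over $e$ and $t$, part (a) fails with probability at most $MK\exp(-\iota)$.

For (b), we use Theorems 4 and 10 of Maurer and Pontil [15]. For $n\ge2$ i.i.d. samples with mean $\mu$, variance $v$, and range length $\rho$, they give, with probability at least $1-5\exp(-\iota)$,
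$$|\hat\mu-\mu|\le\sqrt{\frac{2\hat v\iota}n}+\frac{7\rho\iota}{3(n-1)},\qquad\sqrt{\hat v}\le\sqrt v+\rho\sqrt{\frac{2\iota}{n-1}}.$$
Condition on the history up to the later of episode $t$ and the insertion of $e$. Both $D$ and $\mathbb P_e$ are then fixed. The subsequent next states at $e$, padded with independent draws if necessary, are i.i.d. from $\mathbb P_e$. There are at most $2J^2K\le2K^3$ differences and $K$ values of $n$. The total failure probability, including (a), is thus at most $11MK^4\exp(-\iota)\le p$.

The lower bound in (b) is now immediate. If $d_e[t,k)\ge8\iota$, then (a) gives $n\ge d_e[t,k)/4\ge2$, and the upper bound follows from the two displayed inequalities. Otherwise it follows from $\operatorname{Est}_e^k(D)-\mathbb P_eD\le\rho$. ∎

We work on this event from now on. The remaining arguments are deterministic, so their choices may depend on the whole run.

**Lemma 4.2 (Optimism).** *If $e$ has been admitted by episode $k$, then $Q^k(e)\ge r(e)+\mathbb P_eV^k$ and $\operatorname{res}_e(V^k)\ge0$. If $\pi_k$ selects $e$, then $V^k(e)\le Q^k(e)$.*

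*Proof.* Every chain telescopes to $V^s$, so $U^k(e)\ge\mathbb P_eV^s$. Each inner estimate is at least $-\mathbb P_eX_B$. Equation (1) now gives the first claim. In particular $Q^k(e)\ge0$, and step 4 gives the last claim.

Since $V^k(e)\ge\bar V(e)\wedge Q^k(e)$, it remains to check that $\bar V(e)\ge r(e)+\mathbb P_eV^k$. We have $V^k\le\bar V$ and $\operatorname{res}_e(\bar V)\ge0$. The latter holds by $r(e)\le1/H$ at the start of a phase, and by induction afterwards. ∎

An old table can have negative residuals at newly admitted triples. In the other direction, $V^t$ has nonnegative residuals along every *earlier* policy, because no action is withdrawn. The next lemma converts this property into variance bounds.

**Lemma 4.3 (Variance along a policy).** *Let $\pi$ have visit probabilities $d(e)$. Let $f\ge f'$ be tables with values in $[0,1]$ and nonnegative residuals at every triple selected by $\pi$. Put $X=f-f'$ and $g=\nu f-\nu V^\pi$. For every $\theta>0$:*

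*(a) $\sum_ed(e)\operatorname{Var}_e(X\wedge\theta)\le2\theta g$.*

*(b) $\sum_{e:\,\mathbb P_eX\le\theta}d(e)\,\mathbb P_e(X-\theta)^+\le g$.*

*(c) $\sum_ed(e)\operatorname{Var}_e(f-V^\pi)\le2g$ and $\sum_ed(e)\operatorname{Var}_eV^\pi\le2$.*

*Proof.* For any table $Z$ with values in $[0,\theta]$, applying (4) to $Z^2$ gives
$$\sum_ed(e)\operatorname{Var}_eZ\le\sum_ed(e)\big(Z(e)^2-(\mathbb P_eZ)^2\big)\le2\theta\sum_ed(e)\big(Z(e)-\mathbb P_eZ\big)^+. \tag{5}$$
Take $Z=X\wedge\theta$. Since $X(e)-\mathbb P_eX=\operatorname{res}_e(f)-\operatorname{res}_e(f')$, at every selected triple we have
$$\mathbb P_eZ-Z(e)\le(\mathbb P_eX)\wedge\theta-Z(e)\le\big(\mathbb P_eX-X(e)\big)^+\le\operatorname{res}_e(f').$$
Moreover, (4) gives $\nu Z+\sum_ed(e)\operatorname{res}_e(f')\le\nu X+\nu f'-\nu V^\pi=g$. Using (4) again,
$$\sum_ed(e)\big(Z(e)-\mathbb P_eZ\big)^+=\nu Z+\sum_ed(e)\big(\mathbb P_eZ-Z(e)\big)^+\le g,$$
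which proves (a). Similarly,
$$\sum_ed(e)\big((\mathbb P_eX)\wedge\theta-\mathbb P_eZ\big)=\nu Z+\sum_ed(e)\big((\mathbb P_eX)\wedge\theta-Z(e)\big)\le g.$$
Each bracket on the left is nonnegative, and equals $\mathbb P_e(X-\theta)^+$ when $\mathbb P_eX\le\theta$. This proves (b).

Backward induction gives $f\ge V^\pi$, so the first part of (c) is (a) with $f'=V^\pi$ and $\theta=1$. The second part is (5) with $Z=V^\pi$. ∎

Let $v_k$ be the best expected value achievable with the triples admitted by episode $k$. It is nondecreasing in $k$ and constant on each phase. Define
$$\alpha_k=\nu V^k-v_k,\qquad\beta_k=v_k-\nu V^{\pi_k},\qquad g_k=\nu V^{s(k)}-\nu V^{\pi_k}=\alpha_{s(k)}+\beta_k.$$
These are nonnegative by Lemma 4.2 and (4). Also, $\alpha_k$ is nonincreasing on each phase, and $G=\sum_k(\alpha_k+\beta_k)$.

For a dyadic interval $I$ with $|I|\ge\tau$, define
$$F_e(I)=\sum_{u\in I}d_u(e)\operatorname{Var}_e\big(V^{\max I}-V^{\pi_u}\big).$$
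We assign a *budget* $\Phi_e(W)$ to each window of an outer difference, and to the additional window $W_0=[0,K)$:

- If $W$ is the right half of a dyadic interval $B$ with left half $I$, and $|W|\ge\tau$, then $\Phi_e(W)=F_e(I)+F_e(B)$.
- If $W$ is a stage, then $\Phi_e(W)=\sum_{u\in W}d_u(e)\operatorname{Var}_e(V^{\min W}-V^{\pi_u})$.
- Finally, $\Phi_e(W_0)=\sum_ud_u(e)\operatorname{Var}_eV^{\pi_u}$.

There are $O(JK/\tau)$ such windows.

**Lemma 4.4 (Total budget).** *We have $\sum_kg_k\le2G$ and*
$$\sum_e\sum_W\sqrt{\Phi_e(W)}\lesssim J\sqrt{MK(1+G/\tau)}.$$

*Proof.* Every stage except the first in its phase is at most twice as long as its predecessor. Monotonicity gives $|\sigma|\alpha_{\min\sigma}\le2\sum_u\alpha_u$, where $u$ ranges over that predecessor. Apply this from the third stage onwards. The first two stages are singletons and together contribute at most $2\alpha_\varphi$. Hence $\sum_k\alpha_{s(k)}\le2\sum_k\alpha_k$, which proves the first claim.

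Fix a dyadic length $\ell\ge\tau$. For $u\in I$, every triple of $\pi_u$ has been admitted by episode $\max I$. Lemma 4.3(c) therefore gives
$$\sum_{|I|=\ell}\sum_eF_e(I)\le2\sum_{|I|=\ell}\sum_{u\in I}\big(\alpha_{\max I}+(v_{\max I}-v_u)+\beta_u\big)\le2\ell(1+G/\tau).$$
For the last step, each $\max I$ ends a different phase, so $\sum_I\alpha_{\max I}\le\tau^{-1}\sum_k\alpha_k$. Also $\sum_I(v_{\max I}-v_{\min I})\le1$.

There are at most $MK/\ell$ pairs $(e,I)$ at this length. By Cauchy–Schwarz, the sum of their $\sqrt{F_e(I)}$ is at most $\sqrt{2MK(1+G/\tau)}$. There are at most $J$ lengths, and each $F_e(I)$ appears in at most two budgets.

By Lemma 4.3(c), the stage budgets sum to at most $2\sum_kg_k\le4G$. Their square roots therefore sum to at most $\sqrt{4GMJK/\tau}$. Likewise $\sum_e\sqrt{\Phi_e(W_0)}\le\sqrt{2MK}$. ∎

We next bound the error of the outer estimate. For each triple, the proof selects a chain containing only those snapshots that were preceded by enough visits to that triple.

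**Lemma 4.5 (Outer error).**
$$\sum_{k,e}d_k(e)\big(U^k(e)-\mathbb P_eV^{s(k)}\big)\lesssim\iota^3MK/\tau+\iota^5\sqrt{MK(1+G/\tau)}.$$

*Proof.* Fix $e$ and omit it from the notation. At episode $k$, let $n_i=d[\min W_i,k)$ for $0\le i\le m+1$. Then $n_0\ge\dots\ge n_{m+1}$, and $n_{i-1}=n_i+d(I_i)$ for $1\le i\le m$.

Put $B_i=I_i\cup W_i$ for $1\le i\le m$, and let $B_{m+1}$ be the current phase. Each $B_i$ is dyadic, contains $k$, and starts at $\min W_{i-1}$. We say that $W_i$ *belongs to* $B_i$.

Call $i\in\{1,\dots,m\}$ *supported* if $d(I_i)\ge n_i/J$. We bound $U^k$ using the chain formed by $0$, the supported indices, and $m+1$. Let $j<i$ be consecutive in this chain.

*Step 1: the variance of one difference.* For any interval $I$ and tables $f,f'$,
$$d(I)\operatorname{Var}(f-f')\le2\sum_{u\in I}d_u\big[\operatorname{Var}(f-V^{\pi_u})+\operatorname{Var}(f'-V^{\pi_u})\big]. \tag{6}$$
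Let $Z=V^{\max B_j}$ if $j\ge1$, and $Z=0$ if $j=0$. This table may lie in the future of episode $k$, and is used only in the analysis.

Take $I=I_i$ if $i\le m$, and $I=[s,k)$ if $i=m+1$. In both cases $d(I)\ge n_i/J$, and $I\subseteq B_j$ when $j\ge1$. Thus (6) gives
$$n_i\operatorname{Var}(f^i-Z)\le2J\big(\Phi(W_i)+\Phi(W_j)\big).$$
If $j\ge1$, then $d(I_j)\ge n_j/J\ge n_i/J$, so (6) with $I=I_j$ gives $n_i\operatorname{Var}(Z-f^j)\le2J\Phi(W_j)$. If $j=0$, then $Z-f^j=0$. Therefore
$$n_i\operatorname{Var}(f^i-f^j)\lesssim J\big(\Phi(W_i)+\Phi(W_j)\big).$$
This variance is also at most $1$, so Lemma 4.1 yields
$$\operatorname{Est}^k(f^i-f^j)-\mathbb P(f^i-f^j)\lesssim\frac{\iota\big(1+\sqrt{\Phi(W_i)}+\sqrt{\Phi(W_j)}\big)}{1+n_i}. \tag{7}$$

*Step 2: summing over episodes.* Multiply (7) by $d_k$, and sum over the chain and over $k$. By (3), the first two terms in the numerator contribute $O\big(\iota J(1+\sqrt{\Phi(W)})\big)$ for each window $W$.

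For the third term, fix the window $W=W_j$ and let $z=\min W$. We claim that, over all episodes in which $W$ plays this role,
$$\sum_k\frac{d_k}{1+n_i}\lesssim J^3, \tag{8}$$
even though the next index $i$ varies with $k$.

Every index $l$ strictly between $j$ and $i$ is unsupported, so $n_{l-1}\le(1+1/J)n_l$. It follows that
$$d[z,\min B_i)\le n_j\le3n_{i-1}\le3d(B_i).$$
Call a dyadic interval $B\subseteq[z,K)$ *heavy* if $d[z,\max B]\le4d(B)$. We have shown that $B_i$ is heavy. By (3), a window belonging to a heavy $B$ contributes to (8) at most
$$2\log(1+d(B))\lesssim\frac{J\,d(B)}{1+d(B)}\lesssim\frac{J\,d(B)}{1+d[z,\max B]}\le J\log\frac{1+d[z,\max B]}{1+d[z,\min B)}.$$
For intervals $B$ of one length, these logarithms sum to at most $\log(1+K)\le J$. One window belongs to each $B$ longer than $\tau$, and there are at most $J$ such lengths. At most $J$ windows belong to each $B$ of length $\tau$. This proves (8).

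The total for $e$ is therefore $O\big(\iota J^2K/\tau+\iota J^3\sum_W\sqrt{\Phi_e(W)}\big)$. Summing over $e$ and applying Lemma 4.4 completes the proof. ∎

For the inner differences, we choose thresholds that are small in total, yet large enough that clipping costs only a fraction of $G$.

**Lemma 4.6 (Inner error).**
$$\sum_{k,e}d_k(e)\sum_{B\in\mathcal B_k}\Big(\min_{\theta\in\Theta}\operatorname{Est}^k_e\big(-(X_B\wedge\theta)\big)+\mathbb P_eX_B\Big)\le\frac G2+O\Big(\sqrt{\iota^9GMK/\tau}+\iota^8MK/\tau\Big).$$

*Proof.* Only pairs $(e,B)$ with $d_e(B)>0$ contribute. For any choice of thresholds $\theta_{e,B}\in\Theta$, Lemma 4.1 and (3) bound the left side by
$$\sum_{e,B}d_e(B)\,\mathbb P_e(X_B-\theta_{e,B})^++O\Big(\sum_{e,B}\sqrt{\iota\,d_e(B)\operatorname{Var}_e(X_B\wedge\theta_{e,B})}+\iota J\,\Gamma\Big), \tag{9}$$
where $\Gamma=\sum_{e,B}\theta_{e,B}$.

Set $\Lambda=4J^3$. For a dyadic interval $C$ inside a stage, let $Y_C=V^{\min C}-V^{\max C}$. Let $\vartheta_{e,C}$ be the least element of $\Theta$ that is at least $\mathbb P_eY_C$.

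Given $e$ and $B$ in stage $\sigma$, let $B^\uparrow$ be the smallest dyadic interval $C$ with $B\subseteq C\subseteq\sigma$ and $d_e(C)\ge\Lambda d_e(B)$. Choose $\theta_{e,B}=\vartheta_{e,B^\uparrow}$, or $\theta_{e,B}=1$ if there is no such interval.

*Step 1: the sum of the thresholds.* Fix $e$, $\sigma$, and the length of $B$. If $B^\uparrow$ does not exist, then $d_e(B)>d_e(\sigma)/\Lambda$. This holds for at most $\Lambda$ intervals. If $B^\uparrow=C$, the half $C'$ of $C$ containing $B$ satisfies $d_e(B)>d_e(C')/\Lambda$. Hence at most $2\Lambda$ intervals have $B^\uparrow=C$.

We have $\vartheta_{e,C}\le2\mathbb P_eY_C+1/K$. Monotonicity gives $\sum_{C\subseteq\sigma}Y_C\le J$ pointwise, since each length contributes at most $1$. Summing over the lengths of $B$,
$$\sum_{B\subseteq\sigma}\theta_{e,B}\le J\Lambda+4J^2\Lambda+1\lesssim J^5.$$
There are at most $JK/\tau$ stages, so $\Gamma\lesssim J^6MK/\tau$.

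*Step 2: the variance term.* The admitted triples do not change within a stage. Lemma 4.3 therefore applies to $X_B$ and $\pi_k$ for each $k\in B$, with $g\le g_k$. Each $k$ lies in at most $J$ dyadic intervals, and $|\Theta|=J$, so
$$\sum_{e,B}\frac{d_e(B)\operatorname{Var}_e(X_B\wedge\theta_{e,B})}{\theta_{e,B}}\le\sum_B\sum_{k\in B}\sum_{\theta\in\Theta}2g_k\le4J^2G.$$
By Cauchy–Schwarz, the sum of square roots in (9) is at most $\sqrt{4\iota J^2G\Gamma}$.

*Step 3: the clipping term.* This term vanishes when $\theta_{e,B}=1$. Among intervals $B\subseteq C$ of one length, $\sum_BX_B\le Y_C$. Hence $\sum_B(X_B-\theta)^+\le(Y_C-\theta)^+$ for every $\theta>0$. Grouping by $C=B^\uparrow$ and using $d_e(B)\le d_e(C)/\Lambda$, the first sum in (9) is at most
$$\frac J\Lambda\sum_{e,C}d_e(C)\,\mathbb P_e(Y_C-\vartheta_{e,C})^+\le\frac J\Lambda\sum_C\sum_{k\in C}\sum_{\theta\in\Theta}g_k\le\frac{2J^3G}\Lambda=\frac G2.$$
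The first inequality is Lemma 4.3(b) for $Y_C$, which applies because $\mathbb P_eY_C\le\vartheta_{e,C}$. Substituting the three bounds into (9) proves the lemma. ∎

The main theorem follows by combining the two error bounds.

*Proof of Theorem 1.* By (4) and Lemma 4.2,
$$G\le\sum_{k,e}d_k(e)\big(Q^k(e)-r(e)-\mathbb P_eV^k\big).$$
By (1) and (2), the right side is the sum of the outer error, the inner error, and the reward error. The reward error at $e$ is at most $1$, and by Lemma 4.1(a) it vanishes once $d_e[0,k)>2\iota$. Its total is at most $M(2\iota+1)$. This is $O(\tau)$, because $\tau\le K$ implies $M\le K$.

Since $\iota^{10}MK\le\tau^2$, Lemmas 4.5 and 4.6 give
$$G\le G/2+O\big(\tau+\sqrt{\tau G}\big),$$
and hence $G=O(\tau)$.

It remains to account for admitting actions late. The sequence $\nu V^{*,k}$ is nondecreasing in $[0,1]$, and $v_k$ is its value at the start of the current phase. Its increases within the phases sum to at most $1$, so $\sum_k(\nu V^{*,k}-v_k)\le\tau$. The normalized regret is thus at most $\tau+\sum_k\beta_k\le\tau+G=O(\tau)$. Multiplying by $H$ finishes the proof. ∎

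## 5 Lower Bound Setup

We now construct the environment for Theorem 2. It has two steps, and the initial state $y$ is uniform over $N$ states.

At step 2, only $2L$ of these states can be reached. We identify them with $\{0,1\}^{1+\log_2L}$. Let $\chi_1,\dots,\chi_L$ be distinct nonconstant $\pm1$-valued parity functions on this cube. Under the uniform distribution, they are orthonormal and have mean zero.

Draw independent uniform signs $\xi_{y,l}$ for all initial states $y$ and all $l\le L$, and set $\Delta=1/(6L)$. At step 1 there are two permanent actions $a\in\{-1,1\}$ with reward $0$ and transitions
$$\mathbb P(x\mid y,a)=\frac1{2L}\Big(1+a\Delta\sum_{l=1}^L\xi_{y,l}\chi_l(x)\Big).$$
This is a probability distribution because $L\Delta<1$. At step 2, every state has a permanent action with reward $0$.

Divide the episodes into $L$ periods of length $NL^2$. At the start of each period, draw an independent uniform index $l$. Insert a fresh step-2 action with reward $1$ at each of the $L$ states with $\chi_l(x)=1$, and withdraw these actions when the period ends. The total number of triples is $3N+L^2\le4N$.

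In a period with index $l$, the optimal value after taking $a$ at $y$ is $(1+a\Delta\xi_{y,l})/2$. Choosing $a\ne\xi_{y,l}$ therefore costs at least $\Delta$.

## 6 Lower Bound Proof

We adapt the standard information argument for the indexing problem in one-way communication.

*Proof of Theorem 2.* Fix an episode with initial state $y$, in a period with index $l$. Let $R$ be the agent's memory just before this period. Let $\mathcal D$ contain the indices of all earlier periods. For each earlier episode of the current period, let $\mathcal D$ also contain its initial state and an independent next state for each of the two actions. The agent observes the next state of the action it chooses.

The agent's first action in the fixed episode is a function of $(R,\mathcal D,y,l)$ and independent randomness. The pair $(y,l)$ is uniform and independent of $(\xi,R,\mathcal D)$.

Each transition distribution has chi-squared divergence $L\Delta^2$ from the uniform distribution, so its Kullback–Leibler divergence from it is at most $L\Delta^2$. Writing $\mathsf I$ for mutual information and $\mathsf H$ for entropy, both in nats,
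$$\mathsf I(\xi;R,\mathcal D)\le\mathsf I(\xi;\mathcal D)+\mathsf H(R)\le2NL^2\cdot L\Delta^2+\frac{NL}{18}=\frac{NL}9.$$
The $NL$ signs are independent, so the average of $\mathsf I(\xi_{y,l};R,\mathcal D)$ over $(y,l)$ is at most $1/9$. By Pinsker's and Jensen's inequalities, the agent chooses $a=\xi_{y,l}$ with probability at most $1/2+\sqrt{1/18}<3/4$.

The expected total regret is therefore at least
$$K\Delta/4=NL^2/24=N^{1/3}K^{2/3}/24.$$
Some fixed choice of the signs and the period indices attains at least this average. ∎

For $N=L^2$ and $M=4N$, the theorem applies to agents with up to a constant multiple of $M^{3/2}$ bits. Their regret exceeds $\sqrt{MK}$ by a factor of order $M^{1/4}$, so Theorem 1 cannot be extended to withdrawals.

## 7 Discussion and Future Work

We have determined, up to logarithmic factors, the minimax regret of model-free RL with growing action sets. It is $\tilde\Theta(\sqrt{H^2SAT})$, regardless of when and where actions are inserted. The agent achieves this by freezing old value functions and continuing to use the samples collected against them, even after those functions stop being optimistic. With withdrawals, nearly linear memory forces polynomially larger regret. Our results are theoretical, and we have not tuned the constants or run experiments.

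Several questions remain:

1. **Reducing the logarithmic factors.** The regret carries a factor $\iota^5$ and the memory a factor $J^2$. We do not know whether $O(M)$ stored numbers suffice.
2. **Adversarial initial states.** Lemma 4.4 and the cost of late admission both use the monotonicity of the single sequence $\nu V^{*,k}$. A changing initial distribution would need a different argument.
3. **A limited number of withdrawals.** It would be useful to know the optimal regret as a joint function of the memory and the number of withdrawn actions.
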